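# Near-Optimal Asynchronous Finite-Sum Optimization with Distributed Data via Implicit Gossiping

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous parameter server avoids waiting for slow devices, at the cost of receiving stale gradients. Suppose that $n$ smooth convex functions are partitioned among $m$ devices with exponentially distributed delays, and that their average has condition number $\kappa$. For $m=n$, the best known method needs $\tilde O(n+n^{3/4}\sqrt\kappa)$ device–server contacts, while a sequential method needs only $\tilde O(n+\sqrt{n\kappa})$ gradients.

We propose FedCIG, which averages the server's own checkpoints in a way that resembles implicit gossiping. The disagreement removed by gossiping then pays for the error caused by staleness. With two gradient evaluations per contact, FedCIG needs $\tilde O(n+\sqrt{n\kappa})$ contacts for every $m\le n$. This matches the sequential lower bound up to logarithmic factors, and the individual contact rates need not be known. With one evaluation per contact, the same bound holds for quadratics, and for general functions the exponent $3/4$ improves to $2/3$.

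## 1 Introduction

In federated learning, each device keeps its own data and exchanges messages with a parameter server. Devices connect at irregular times. At each connection, a device delivers what it has computed and collects a new model. With $m$ devices, a typical message is therefore based on a model that is about $m$ updates old.

Glasgow and Wootters [1] studied finite-sum minimization in this setting, with partitioned data and exponential delays. Their method ADSAGA needs $\tilde O(n+\sqrt m\,\kappa)$ contacts. They note that Catalyst acceleration [2] improves this to $\tilde O(n+m^{1/4}\sqrt{n\kappa})$. Alternatively, the server can wait for all devices at every step and run minibatch Katyusha [3], which costs $\tilde O(n+\sqrt{n\kappa}+m\sqrt\kappa)$. For $m\gg\sqrt n$ and large $\kappa$, both bounds exceed the sequential optimum $n+\sqrt{n\kappa}$ [4] by a polynomial factor. To our knowledge, it has remained open whether staleness forces this loss.

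Our tool resembles one developed for a different purpose. Xiang, Michelusi, Eldar and Su [5] remove participation bias from over-the-air learning by *implicit gossiping*. Their server forms each new model by averaging stale checkpoints and adding the aggregated innovations. This conserves the population average and reduces the disagreement between fresh and stale models. We use a similar reduction to control delayed gradients inside an accelerated method.

**Contributions.**

- We design FedCIG. Devices compute gradient differences at dyadic time scales, and the server gossips over its checkpoints at the same scales.
- We show that, with two gradients per contact, FedCIG is optimal up to logarithmic factors for every $m\le n$. This holds for strongly convex and for convex objectives (Corollary 1).
- With one gradient per contact, which is the budget in [1], we obtain the same rates for quadratics. For general functions we obtain $\tilde O(n+\sqrt{n\kappa}+(mn)^{1/3}\sqrt\kappa)$ (Corollary 2). This last bound improves on the known ones, but we do not know whether it is tight.

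**Organization.** Sections 2 and 3 cover earlier work and the model. Section 4 presents the algorithm, Section 5 analyzes it, and Section 6 concludes. Two elementary probabilistic lemmas are proved in the appendix.

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $[m]=\{1,\dots,m\}$. The symbol $O$ hides absolute constants, and $\tilde O$ also hides logarithmic factors.

## 2 Related Work

| Method | Gradients per contact | Contacts | At $m=n$ |
|---|---|---|---|
| ADSAGA [1] | 1 | $n+\sqrt m\,\kappa$ | $n+\sqrt n\,\kappa$ |
| ADSAGA with Catalyst [1, 2] | 1 | $n+m^{1/4}\sqrt{n\kappa}$ | $n+n^{3/4}\sqrt\kappa$ |
| Synchronous Katyusha [3] | 1 | $n+\sqrt{n\kappa}+m\sqrt\kappa$ | $n\sqrt\kappa$ |
| **FedCIG** | 1 | $n+\sqrt{n\kappa}+(mn)^{1/3}\sqrt\kappa$ | $n+n^{2/3}\sqrt\kappa$ |
| **FedCIG** | 2 (1 for quadratics) | $n+\sqrt{n\kappa}$ | $n+\sqrt{n\kappa}$ |
| Lower bound [4] | $O(1)$ | $n+\sqrt{n\kappa}$ | $n+\sqrt{n\kappa}$ |

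*Table 1: Worst-case complexities for equal contact rates, without logarithmic factors.*

The closest work is [1], which already observes that occasional short delays give an asynchronous run more sequential depth than a synchronous one. Zhou, So and Cheng [6] accelerate an asynchronous method when all workers share the data, and their bound grows polynomially with the delay on dense problems. Recent work studies momentum under delayed gradients [7] and non-convex variance reduction with delayed feedback [8]. Neither is aimed at the contact complexity of partitioned convex sums.

Several of our ingredients are known. Implicit gossiping originates in [9], and our averaging resembles its checkpoint form in [5]. FedAsync [10] also mixes stale models at the server. Paying for variance by pulling toward one snapshot is the idea behind Katyusha [3]. Snapshots come from SVRG [11], and nested reference points appear in [12]. Using waiting times to estimate inverse probabilities is geometric resampling [13], and a related device is used for federated learning in [14]. The accelerated coupling and the restarts follow standard patterns [3, 6].

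## 3 Problem Formulation

**Federated Learning System.** Each of $m\ge2$ devices holds $q$ functions, and $n=mq$. The goal is
$$
\min_{x\in\mathbb R^d}F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i=\frac1q\sum_{k=1}^qf_{ik}.
$$
Only device $i$ can evaluate $\nabla f_{ik}$.

**Communication Model.** At a contact, a device first uploads one vector and then downloads at most $b$ vectors. Before its next contact, it evaluates at most $b$ component gradients. A point can therefore never be answered during the contact at which it is received. Indices and other scalars may accompany the messages. We take $b=2$, except in Corollary 2, where $b=1$.

**Assumption 1 (Memoryless Contacts).** The contacts of the devices form independent Poisson processes with rates $\lambda_i\ge\lambda>0$. The bound $\lambda$ is known.

This is the delay model of [1]. The factor $\omega=\sum_i\lambda_i/(m\lambda)$ measures the heterogeneity of the rates. It equals $1$ when all $\lambda_i=\lambda$, and the bounds of [1] carry the same factor.

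**Rounds.** We cut time into rounds of length $\theta/\lambda$, where $\theta\in(0,1]$ is chosen later. A device is *active* in a round if it has a contact there, and it then uses its first contact. Activity is independent across devices and rounds, with probability
$$
p_i\ge c:=1-e^{-\theta}\ge\theta/2 .
$$
This is the availability model of [5] with time-invariant probabilities. A round contains $\omega m\theta$ contacts on average.

**Remark 1 (The Obstacle).** Take $m=n$ and equal rates. To fit $\sqrt\kappa$ sequential steps into $\sqrt{n\kappa}$ contacts, a method must make one step per $\sqrt n$ contacts. A typical upload is then about $\sqrt n$ steps old, and only a constant number of uploads per step are fresh.

## 4 Algorithm: FedCIG

### 4.1 Overview

**Fed**erated **C**heckpoint **I**mplicit **G**ossiping runs in epochs of $H$ iterations, where $H$ is the smallest power of two with $H\ge2(q+\ln m)/c$. Let $\mathcal R=\{1,2,4,\dots,H\}$ and $\Lambda=|\mathcal R|$. For $r\in\mathcal R$, define
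$$
K_r=\begin{cases}1/(2r),&r<H,\\1/H,&r=H,\end{cases}\qquad
w_r=\frac1{4\Lambda r}\ \ (r\ge2),\qquad w_1=1-\sum_{r\ge2}w_r .
$$
All sums over $r$ range over $\mathcal R$. The step parameters $A,a>0$ are set in Section 5.

**Algorithm 1: one epoch of FedCIG, started from $(x^0,z^0)$.**

1. Set $(x^u,z^u)=(x^0,z^0)$ for $u<0$. Set all innovations $\Delta_i^{u,r}$ to zero.
2. *Snapshot.* Each device downloads $x^0$, evaluates one component gradient per active round, and uploads $\nabla F_i(x^0)$. The server sets $g^0=\nabla F(x^0)$.
3. For $t=1,\dots,H$:
   - *Gossip.* The server computes
   $$
   (\hat x^t,\hat z^t)=\sum_rw_r\,(x^{t-r},z^{t-r}),\qquad x^t=\frac{A\hat x^t+a\hat z^t-2a^2g^{t-1}}{A+a}.\tag{1}
   $$
   - *Download round.* Each active device $i$ draws $(k,r)$ uniformly from $[q]\times\mathcal R$ and downloads $x^t$ and $x^{t-r}$. Before its next contact, it computes and stores
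   $$
   \Delta_i^{t,r}=\Lambda\,\zeta_i^t\,\big(\nabla f_{ik}(x^t)-\nabla f_{ik}(x^{t-r})\big).
   $$
   - *Upload round.* Each active device $i$ uploads $\xi_i^t\sum_rU_i^{t,r}$, where
   $$
   U_i^{t,r}=K_r\sum_{u=t-r+1}^t\Delta_i^{u,r}.
   $$
   - *Update.* The server sets
   $$
   g^t=g^0+\frac1m\sum_i\xi_i^t\sum_rU_i^{t,r},\qquad z^t=\hat z^t-ag^t.\tag{2}
   $$
4. Start the next epoch from the buffer average $(x^+,z^+)$ defined in (3).

**Dyadic innovations (Use Stale Uploads).** An innovation that spans $r$ iterations remains usable for $r$ iterations. The few devices that return quickly report the most recent change in the gradient. The many that return late report its slower changes.

**Waiting-time weights (Debias Updates).** The weights $\zeta_i^t$ and $\xi_i^t$ are zero when device $i$ is inactive in the corresponding round. We call the weights *$\nu$-admissible* if they are independent of each other and of the draws $(k,r)$, have finite moments of all orders, and satisfy
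$$
\mathbb E\zeta_i^t=\mathbb E\xi_i^t=1,\qquad\mathbb E(\zeta_i^t)^2\le\nu,\qquad\mathbb E(\xi_i^t)^2\le\min\{\nu,H\}.
$$

A device that knows $p_i$ can use the weight $1/p_i$ when active. To avoid this knowledge, we insert $T_0$ *listening rounds* at the start and $4H$ more before each epoch. In these rounds, a device only records whether it is active. Counting listening rounds alone, it measures the gaps between its active rounds, with the first gap measured from the start. Its $j$-th nonzero weight is its $j$-th gap. If that gap has not yet been recorded, the device reports a failure and the server outputs the initial point.

**Lemma 1 (Unknown Rates).** *Let $\alpha\in(0,1)$ and $T_0=\lceil(3/c)\ln(m/\alpha)\rceil$. The run can be coupled to a run with $(2/c)$-admissible weights so that they agree until a failure occurs. The probability that a failure ever occurs is at most $\alpha$.*

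**Lemma 2 (Epoch Length).** *An epoch, including its $4H$ listening rounds, lasts at most $9H$ rounds in expectation.*

### 4.2 Implicit Gossiping

The averaging in (1) can be viewed as implicit gossiping among virtual devices. In each iteration, a unit mass of them is active. They average the checkpoints they hold, receive the update, and leave. A fraction $w_r$ returns $r$ iterations later.

After iteration $t$, checkpoint $t-j$ is therefore held by mass $W_j=\sum_{r>j}w_r$. The total mass and the final population average are
$$
M=\sum_{j=0}^{H-1}W_j,\qquad(x^+,z^+)=\frac1M\sum_{j=0}^{H-1}W_j\,(x^{H-j},z^{H-j}).\tag{3}
$$
In [5], the channel determines the return times. Here we choose them so that every time scale is represented while the mean return time stays bounded.

**Lemma 3 (Conservation).** *We have $M\le5/4$, $w_1\ge\frac12+\frac1{4\Lambda}$, and $w_r\ge\frac1{4\Lambda r}$ for all $r\in\mathcal R$. For any convex function $\Phi(x,z)$, the values $\Phi^t=\Phi(x^t,z^t)$ satisfy*
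$$
\sum_{t=1}^H\Big(\sum_rw_r\Phi^{t-r}-\Phi^t\Big)\le M\big(\Phi(x^0,z^0)-\Phi(x^+,z^+)\big).
$$

*Proof.* We have $M=\sum_rrw_r=w_1+\frac{\Lambda-1}{4\Lambda}\le\frac54$ and $w_1\ge1-\frac1{4\Lambda}$. This gives the first three claims.

Let $\Psi^t=\sum_{j=0}^{H-1}W_j\Phi^{t-j}$. Note that $W_0=1$ and $W_H=0$, and that $W_{j-1}-W_j$ equals $w_j$ for $j\in\mathcal R$ and zero otherwise. Hence
$$
\Psi^{t-1}-\Psi^t=\sum_rw_r\Phi^{t-r}-\Phi^t .
$$
Sum over $t$. We have $\Psi^0=M\Phi(x^0,z^0)$, and Jensen's inequality gives $\Psi^H\ge M\Phi(x^+,z^+)$. ∎

## 5 Convergence Analysis

### 5.1 Assumptions and Preliminaries

**Assumption 2 (Smoothness and Convexity).** Each $f_{ik}$ is convex with $L$-Lipschitz gradient, and $F$ has a minimizer $x^\star$.

Write $F^\star=F(x^\star)$ and $D(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. Within an epoch, let $G^t=\nabla F(x^t)$ and $\delta^t=g^t-G^t$, so that $\delta^0=0$. Averaging the standard inequality for smooth convex functions [15, Theorem 2.1.5] over all components gives
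$$
\rho^{u,r}:=\frac1n\sum_{i,k}\|\nabla f_{ik}(x^u)-\nabla f_{ik}(x^{u-r})\|^2\le2L\,D(x^{u-r},x^u).\tag{4}
$$

Up to and including Theorem 1, the weights are $\nu$-admissible. Define
$$
\chi=\frac{\Lambda\nu H}m,\qquad\Gamma=\max\{8,\,136\Lambda^2\chi\},\qquad V_r=\frac1r\sum_{u=1}^H\mathbb E\rho^{u,r},\qquad V=\sum_rV_r .
$$

Let $\mathcal F^t$ be generated by the weights and draws up to the end of iteration $t$, with $\mathcal F^t=\mathcal F^0$ for $t<0$. Let $\mathcal F^{t-1/2}$ extend $\mathcal F^{t-1}$ by the download round of iteration $t$. Both $x^t$ and $\hat z^t$ are $\mathcal F^{t-1}$-measurable. All expectations below are finite, because the gradients grow at most linearly and the weights have all moments.

### 5.2 Convergence Results

We use the convex potential $\Phi(x,z)=A(F(x)-F^\star)+\frac12\|z-x^\star\|^2$ and the consensus error
$$
C^t=\sum_rw_r\Big(A\,D(x^{t-r},x^t)+\tfrac12\|z^{t-r}-\hat z^t\|^2\Big).
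$$

**Lemma 4 (Descent Lemma).** *For $1\le t\le H$,*
$$
a\big(F(x^t)-F^\star\big)\le\sum_rw_r\Phi^{t-r}-\Phi^t-C^t+P^t,
$$
*where the staleness penalty is*
$$
P^t=-a\langle\delta^t,\hat z^t-x^\star\rangle+a^2\big(2\|G^t-G^{t-1}\|^2+2\|\delta^{t-1}\|^2+\|\delta^t\|^2\big).
$$

*Proof.* By convexity,
$$
a(F(x^t)-F^\star)\le a\langle G^t,x^t-\hat z^t\rangle+a\langle g^t,\hat z^t-x^\star\rangle-a\langle\delta^t,\hat z^t-x^\star\rangle .
$$
By (1), $a(x^t-\hat z^t)=A(\hat x^t-x^t)-2a^2g^{t-1}$. The first term on the right therefore equals
$$
A\sum_rw_r\big(F(x^{t-r})-F(x^t)-D(x^{t-r},x^t)\big)-2a^2\langle G^t,g^{t-1}\rangle .
$$
By (2), the second term equals $\frac12\|\hat z^t-x^\star\|^2-\frac12\|z^t-x^\star\|^2+\frac{a^2}2\|g^t\|^2$. Since $\hat z^t$ is a weighted mean,
$$
\|\hat z^t-x^\star\|^2=\sum_rw_r\big(\|z^{t-r}-x^\star\|^2-\|z^{t-r}-\hat z^t\|^2\big).
$$
It remains to bound the two terms with the factor $a^2$. We have $\frac12\|g^t\|^2\le\|G^t\|^2+\|\delta^t\|^2$ and
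$$
-2\langle G^t,g^{t-1}\rangle\le\|G^t-g^{t-1}\|^2-\|G^t\|^2\le2\|G^t-G^{t-1}\|^2+2\|\delta^{t-1}\|^2-\|G^t\|^2 .
$$
Adding these relations proves the claim. ∎

The error $\delta^t$ is not conditionally centered, since it contains old samples that may already have influenced the iterates. The next lemma splits it by time scale.

**Lemma 5 (Staleness Error).** *We can write $\delta^t=\sum_r(e^{t,r}+v^{t,r})$, where $e^{t,r}$ is $\mathcal F^{t-1/2}$-measurable and*
$$
\mathbb E[e^{t,r}\mid\mathcal F^{t-r}]=0,\qquad\mathbb E[v^{t,r}\mid\mathcal F^{t-1/2}]=0,
$$
$$
\sum_{t=1}^H\mathbb E\|e^{t,r}\|^2\le\frac{\chi V_r}r,\qquad\sum_{t=1}^H\mathbb E\|v^{t,r}\|^2\le4\chi V_r .
$$

*Proof.* Let $\bar\Delta_i^{u,r}=\nabla F_i(x^u)-\nabla F_i(x^{u-r})$. Both $\Delta_i^{u,r}$ and $\bar\Delta_i^{u,r}$ vanish for $u\le0$. For $u\ge1$, admissibility and the uniform draw of $(k,r)$ give
$$
\mathbb E[\Delta_i^{u,r}\mid\mathcal F^{u-1}]=\bar\Delta_i^{u,r},\qquad\frac1m\sum_i\mathbb E\big[\|\Delta_i^{u,r}\|^2\mid\mathcal F^{u-1}\big]\le\Lambda\nu\rho^{u,r}.\tag{5}
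$$
Put $\bar U_i^{t,r}=K_r\sum_{u=t-r+1}^t\bar\Delta_i^{u,r}$, and define
$$
e^{t,r}=\frac1m\sum_i(U_i^{t,r}-\bar U_i^{t,r}),\qquad v^{t,r}=\frac1m\sum_i(\xi_i^t-1)U_i^{t,r}.
$$

*Decomposition.* Fix $t$ and let $\bar G_r=\frac1r\sum_{u=t-r+1}^tG^u$. For $r<H$,
$$
\frac1m\sum_i\bar U_i^{t,r}=\frac1{2r}\sum_{u=t-r+1}^t(G^u-G^{u-r})=\bar G_r-\bar G_{2r}.
$$
For $r=H$, the left side equals $\bar G_H-G^0$, because $u-H\le0$ throughout the sum. These terms add up to $\bar G_1-G^0=G^t-G^0$. Together with (2), this proves the decomposition.

*Download error.* Fix $r$. By (5), the vectors $\Delta_i^{u,r}-\bar\Delta_i^{u,r}$ are martingale differences in $u$. Only indices $u>t-r$ enter $e^{t,r}$, so $\mathbb E[e^{t,r}\mid\mathcal F^{t-r}]=0$.

Given $\mathcal F^{u-1}$, these vectors are also independent across $i$. They are therefore orthogonal in $L^2$ over all pairs $(i,u)$. We have $K_r\le1/r$, and each $u$ lies in the window $(t-r,t]$ for at most $r$ values of $t$. Hence
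$$
\sum_t\frac1m\sum_i\mathbb E\|U_i^{t,r}-\bar U_i^{t,r}\|^2\le\frac{\Lambda\nu}{r^2}\cdot r\sum_u\mathbb E\rho^{u,r}=\Lambda\nu V_r.\tag{6}
$$
Orthogonality across $i$ now gives $\sum_t\mathbb E\|e^{t,r}\|^2\le\Lambda\nu V_r/m$. This is at most $\chi V_r/r$, because $r\le H$.

*Upload error.* By Cauchy–Schwarz, $\frac1m\sum_i\|\bar U_i^{t,r}\|^2\le\frac1r\sum_{u=t-r+1}^t\rho^{u,r}$. The sum of the right side over $t$ has expectation at most $rV_r$.

The weights $\xi_i^t$ are independent of each other and of $\mathcal F^{t-1/2}$. Thus $v^{t,r}$ is conditionally centered, and (6) gives
$$
\sum_t\mathbb E\|v^{t,r}\|^2\le\frac{\min\{\nu,H\}}{m^2}\sum_t\sum_i\mathbb E\|U_i^{t,r}\|^2\le\frac{2\min\{\nu,H\}}m(r+\Lambda\nu)V_r\le4\chi V_r .
$$
∎

The central step is that gossiping covers the whole staleness penalty.

**Lemma 6 (Consensus Error).** *If $a^2=A/(\Gamma L)$, then $\sum_{t=1}^H\mathbb EP^t\le\sum_{t=1}^H\mathbb EC^t$.*

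*Proof.* By Lemma 5, $v^{t,r}$ is orthogonal in $L^2$ to $\hat z^t-x^\star$, and $e^{t,r}$ is orthogonal to $z^{t-r}-x^\star$. Young's inequality then gives
$$
\begin{aligned}
-a\,\mathbb E\langle\delta^t,\hat z^t-x^\star\rangle&=a\sum_r\mathbb E\langle e^{t,r},z^{t-r}-\hat z^t\rangle\\
&\le\sum_r\frac{w_r}2\,\mathbb E\|z^{t-r}-\hat z^t\|^2+a^2\sum_r\frac{\mathbb E\|e^{t,r}\|^2}{2w_r}.
\end{aligned}
$$
The first sum is exactly the $z$-part of $\mathbb EC^t$. Since $1/(2w_r)\le2\Lambda r$, the second term, summed over $t$, is at most $2a^2\Lambda\chi V$.

The vectors $e^{t,r}$ and $v^{t,r}$ are orthogonal in $L^2$. Cauchy–Schwarz over the $\Lambda$ scales therefore yields $\sum_t\mathbb E\|\delta^t\|^2\le5\Lambda\chi V$. Moreover, $\sum_t\mathbb E\|G^t-G^{t-1}\|^2\le V_1$ and $\delta^0=0$. After the $z$-part is subtracted, what remains of $\sum_t\mathbb EP^t$ is at most
$$
a^2\big(2V_1+15\Lambda\chi V+2\Lambda\chi V\big)\le\frac AL\Big(\frac{V_1}4+\frac V{8\Lambda}\Big),
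$$
by the definition of $\Gamma$.

By (4) and Lemma 3, the remaining part of $\sum_t\mathbb EC^t$ satisfies
$$
A\sum_t\sum_rw_r\,\mathbb ED(x^{t-r},x^t)\ge\frac A{2L}\sum_rrw_rV_r\ge\frac AL\Big(\frac{V_1}4+\frac V{8\Lambda}\Big).
$$
∎

**Theorem 1.** *Let Assumption 2 hold and let the weights be $\nu$-admissible. Fix $A>0$ and set $a=\sqrt{A/(\Gamma L)}$. Starting from $(x,z)$, run a fixed number of epochs, with $T$ iterations in total. Let $\bar x$ be the average of the $T$ points $x^t$. Then*
$$
\mathbb EF(\bar x)-F^\star\le\frac5{4T}\sqrt{\frac{\Gamma L}A}\,\Big(A\big(F(x)-F^\star\big)+\tfrac12\|z-x^\star\|^2\Big).
$$

*Proof.* Sum Lemma 4 over one epoch and apply Lemmas 3 and 6. This gives
$$
a\sum_{t=1}^H\mathbb E[F(x^t)-F^\star]\le M\,\mathbb E\big[\Phi(x^0,z^0)-\Phi(x^+,z^+)\big].
$$
The right side telescopes over epochs. The claim follows from $\Phi\ge0$, $M\le5/4$ and the convexity of $F$. ∎

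From now on, let $N=n+m\ln m$, so that $n\le N\le n(1+\ln n)$. We count every contact, including those that the algorithm ignores.

**Corollary 1 (Two Gradients per Contact).** *Let Assumptions 1 and 2 hold, with $b=2$ and unknown rates $\lambda_i$. For $0<\varepsilon\le\varepsilon_0/2$, restarted FedCIG outputs a point $\bar x$ with $\mathbb EF(\bar x)-F^\star\le\varepsilon$ at the following cost.*

*(i) If $F$ is $\mu$-strongly convex, $\kappa=L/\mu$ and $F(x^{\rm init})-F^\star\le\varepsilon_0$, the expected number of contacts is*
$$
O\Big(\omega\big(N+\sqrt{N\kappa}\,\log^{3/2}n\big)\log\frac{\varepsilon_0}\varepsilon\Big).
$$

*(ii) If $\|x^{\rm init}-x^\star\|\le R$ and $\varepsilon_0=LR^2/2$, the expected number of contacts is*
$$
O\Big(\omega\Big(N\log\frac{\varepsilon_0}\varepsilon+\sqrt{\frac{NLR^2}\varepsilon}\,\log^{3/2}n\Big)\Big).
$$

*Proof.* Run stages $s=0,\dots,S-1$, where $S=\lceil\log_2(2\varepsilon_0/\varepsilon)\rceil$. Each stage is a run as in Theorem 1, with $T$ the smallest multiple of $H$ that is at least $5\sqrt{\Gamma LA}$. Its starting point $x$ is the previous output, or $x^{\rm init}$ when $s=0$. For admissible weights, Theorem 1 applied conditionally on the earlier stages gives
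$$
\mathbb EF(\bar x)-F^\star\le\frac14\,\mathbb E[F(x)-F^\star]+\frac{\mathbb E\|z-x^\star\|^2}{8A}.\tag{7}
$$

*Accuracy.* We show by induction that stage $s$ starts with expected gap at most $2^{-s}\varepsilon_0$. This holds for $s=0$, by smoothness in case (ii).

- In case (i), take $A=1/\mu$ and $z=x$. Strong convexity bounds the last term of (7) by $\frac14\mathbb E[F(x)-F^\star]$.
- In case (ii), take $A=2^s/L$ and $z=x^{\rm init}$. The last term of (7) is then at most $\frac142^{-s}\varepsilon_0$.

In both cases the bound halves, which completes the induction.

Now apply Lemma 1 with $\alpha=2^{-S}$. After a failure, the output has gap at most $\varepsilon_0$. Otherwise it equals the output of the admissible run. The expected gap is therefore at most $2\cdot2^{-S}\varepsilon_0\le\varepsilon$.

*Cost.* By optional stopping for Poisson processes, the expected number of contacts is $\omega m\theta$ times the expected number of rounds. We have $H\le8N/(m\theta)$, and so $\chi\le8\Lambda\nu N/(m^2\theta)$. By Lemma 2, one stage costs at most
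$$
9\omega m\theta\big(H+5\sqrt{\Gamma LA}\big)=O\Big(\omega\Big(N+\big(m\theta+\Lambda^{3/2}\sqrt{\nu\theta N}\big)\sqrt{LA}\Big)\Big).\tag{8}
$$

Choose $\theta=\min\{1,\sqrt N/m\}$. Then $1\le m\theta\le\sqrt N$ and $\Lambda=O(\log n)$. Since $\nu=2/c$, we also have $\nu\theta\le4$. The first $T_0$ listening rounds cost $O(\omega NS)$ contacts. Finally, sum (8) over the stages, with $LA=\kappa$ in case (i) and $LA=2^s$ in case (ii). ∎

**Corollary 2 (One Gradient per Contact).** *Let Assumptions 1 and 2 hold with $b=1$.*

*(i) If every $f_{ik}$ is quadratic, Corollary 1 holds unchanged.*

*(ii) For general $f_{ik}$, suppose that the rates are known, as in [1]. Then Corollary 1 holds with the factor $\sqrt N$ replaced by $\sqrt N+(mN)^{1/3}$.*

*Proof.* The snapshot already uses one gradient per active round, so only the download round has to change.

(i) Each device keeps its $q$ snapshot gradients. The gradients are affine, so
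$$
\nabla f_{ik}(x^t)-\nabla f_{ik}(x^{t-r})=\nabla f_{ik}(x^0+x^t-x^{t-r})-\nabla f_{ik}(x^0).
$$
The right side needs one downloaded vector and one new gradient.

(ii) At its first contact in a download round, a device receives $x^t$ and starts the first gradient. If it has a second contact in that round, it receives $x^{t-r}$ and starts the second gradient. Both are finished by its first contact in any later round.

Let $\zeta_i^t$ be the indicator of at least two contacts in the download round, divided by the probability of that event. This probability is at least $\theta^2e^{-\theta}/2\ge\theta^2/6$. Let $\xi_i^t=1/p_i$ when the device is active in the upload round. These weights are $\nu$-admissible with $\nu=6/\theta^2$, and no failure can occur. Hence (7) and (8) apply.

Choose $\theta=\min\{1,(N/m^2)^{1/3}\}$. Then $\Lambda=O(\log n)$, and both $m\theta$ and $\sqrt{N/\theta}$ are at most $\sqrt N+(mN)^{1/3}$. Substituting into (8) proves the claim. ∎

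**Remark 2.**

**On the optimality.** A protocol with $Q$ contacts is a randomized algorithm whose output depends on at most $2Q$ component gradients. Woodworth and Srebro [4, Theorem 8] show that, for $\kappa>161n$ and $\varepsilon_0>60\varepsilon\sqrt{\kappa/n}$, randomized algorithms in sufficiently high dimension need
$$
\Omega\Big(n+\sqrt{n\kappa}\,\log\Big(\frac{\varepsilon_0}\varepsilon\sqrt{\frac n\kappa}\Big)\Big)
$$
component queries. Their Theorem 7 gives $\Omega(n+\sqrt{nLR^2/\varepsilon})$ in the convex case. Both theorems are stated over a convex domain. They remain valid when the minimizer is interior, provided $\varepsilon<9LR^2/128$ in the convex case. For equal rates, Corollary 1 matches both bounds up to logarithmic factors.

**On the speedup.** Dividing by the total contact rate, the expected running time in Corollary 1(i) is $\tilde O\big((n+\sqrt{n\kappa})/(m\lambda)\big)$. The speedup is thus linear in $m$, up to logarithms, even when each device holds a single function.

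**On the role of gossiping.** Lemma 6 uses both parts of the consensus error. The part in $x$ pays for the variance of the innovations. The part in $z$ pays for their correlation with the iterates. At lag $r$, both payments require a mixing weight of order $1/r$, up to logarithms. Such weights are affordable because they keep $M=\sum_rrw_r$ bounded.

## 6 Conclusion

Under memoryless contacts and with two gradients per contact, stale information costs at most logarithmic factors in smooth convex finite-sum minimization, for any number of devices. The reason is that implicit gossiping over checkpoints controls the error at every time scale while diluting progress only by a constant factor.

The results are theoretical and have limits. The server stores $H$ checkpoints and waits for one snapshot per epoch. The proof needs unbiased weights, so it does not cover the unknown time-varying probabilities of [5]. It remains open whether the logarithmic factors can be removed, and whether one gradient per contact suffices for the optimal rate on general functions when $m\gg\sqrt n$.

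## Appendix A: Proof of Lemma 1

Call the download and upload rounds *working rounds*. The past determines whether a round is a listening, snapshot or working round. We may therefore generate the activity of device $i$ from three independent infinite Bernoulli($p_i$) sequences, one for each type of round.

The gaps in the listening sequence are independent geometric variables with mean $1/p_i$ and second moment $(2-p_i)/p_i^2$. Define an ideal run in which the $j$-th active working round uses the $j$-th gap, whether or not that gap has been observed. Each gap is used once, and the gaps are independent of the working sequence. The ideal weights are therefore independent, with mean $1$, finite moments, and second moment
$$
(2-p_i)/p_i\le2/c\le H .
$$
They are $(2/c)$-admissible, and the real and ideal runs agree until a failure occurs.

Let $X_\ell$ count the active rounds of device $i$ among its first $T_0+4H\ell$ listening rounds. Let $Y_\ell$ count those among its first $2H\ell$ working rounds. A failure at this device in epoch $\ell$ implies $Y_\ell>X_\ell$. The process $Z_\ell=(3/2)^{Y_\ell-X_\ell}$ is a nonnegative supermartingale, because
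$$
(1+p_i/2)^{2H}(1-p_i/3)^{4H}\le e^{-Hp_i/3}\le1 .
$$
By Ville's inequality,
$$
\mathbb P\Big(\sup_\ell Z_\ell\ge1\Big)\le\mathbb EZ_0=(1-p_i/3)^{T_0}\le\alpha/m .
$$
A union bound over the devices completes the proof. ∎

## Appendix B: Proof of Lemma 2

The listening and working rounds number $6H$. In the snapshot, each device needs at most $q+1$ active rounds. Each wait for an active round is stochastically dominated by $1+E/c$, where $E$ is a standard exponential variable.

Let $J_i$ be a sum of $q+1$ independent standard exponential variables, so that $\mathbb Ee^{J_i/2}=2^{q+1}$. Jensen's inequality gives $\mathbb E\max_iJ_i\le2\ln(m2^{q+1})$. The expected length of the snapshot is therefore at most
$$
q+1+\frac2c\big(\ln m+(q+1)\ln2\big)\le\frac{5(q+\ln m)}c\le\frac52H .
$$
The total is at most $8.5H\le9H$. ∎
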